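# Width cannot replace depth in SympNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal approximation theorems for SympNets, their time-adaptive variants and HénonNets use more and more layers as the tolerance $\varepsilon$ decreases. We prove that in one degree of freedom this cannot be avoided. For any step size, we construct a separable non-autonomous Hamiltonian with arbitrarily small $C^2$ coefficients whose flow map needs at least $\log\log(1/\varepsilon)/(5\log\log\log(1/\varepsilon))$ layers for uniform accuracy $\varepsilon$. The layers may be arbitrary continuous shears, with no restriction on width, weights or activation function. Consequently, a $C^1$-generic area-preserving diffeomorphism is on no open set a uniform limit of compositions of boundedly many shears or Hénon-like maps.

**Keywords:** Hamiltonian systems, symplectic neural networks, shears, depth lower bounds, superpositions

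**Novelty statement:**

- We give a depth lower bound for symplectic networks of unlimited width that diverges with the accuracy for one fixed target, arbitrarily close to the identity.
- We show that the number of factors in Turaev's approximation theorem must tend to infinity for $C^1$-generic maps of the plane.
- We prove a local structure theorem for compositions of shears that assumes only continuity of the factors.

## 1 Introduction

Hamiltonian flows are symplectic, and several network architectures are built to share this property exactly. SympNets [12] compose shears, HénonNets [5] compose Hénon-like maps, and further variants appear in [9, 15]. Their universality goes back to a theorem of Turaev [16], which was extended to the analytic setting in [2]. Janik and Benner [10] repaired an estimate in Turaev's proof. They also showed that time-adaptive SympNets approximate the flows of separable Hamiltonians $K(p,t)+V(q,t)$ of class $C^2$. These proofs cut the flow into many short steps and spend at least one layer on each. An ordinary feedforward network, in contrast, reaches any accuracy through width alone. This raises a basic question: can a given flow be approximated arbitrarily well by a *fixed* number of sufficiently wide symplectic layers, at least when the step is short?

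Related results suggest that it can. Every symplectic matrix is a product of five linear shears [11]. Three affine coupling layers are universal in the Wasserstein distance [13]. Every permutation of the plane is a product of 209 shears, if these may be discontinuous [1]. Moreover, Kolmogorov's superposition theorem [14] shows that counting variables is no obstruction when the building blocks are merely continuous.

On the other hand, He [8] observed in experiments that widening symplectic networks does not improve them. The lower bounds for invertible networks in [13] either concern a small constant number of layers or restrict parameter counts and Lipschitz constants. The obstruction in [10] concerns the derivative with respect to the step size at zero, and it does not apply to separable systems. There is also an elementary obstruction: a shear turns the vector between two points by less than $\pi$, so a strongly twisting map needs many shears. This says nothing about maps that are $C^1$-close to the identity. Factorization into maps that change one coordinate at a time, without area preservation, was studied by Eggleston [6].

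We answer the question negatively. Theorem 2 provides a Hamiltonian
$$H(p,q,t)=\tfrac12\alpha(t)p^2+V(q,t),\qquad (p,q)\in\mathbb R^2, \tag{1}$$
with $\alpha$ and $V$ arbitrarily small in $C^2$, for which the required depth tends to infinity at an explicit rate.

The difficulty is that the intermediate maps of a network can be distorted without bound, so the networks cannot be counted directly. We view a network as a sequence of coordinate systems in which neighbors share a family of coordinate curves. We then find a range of scales where each system is either moderately distorted, or so distorted that its two families of curves are almost parallel. A run of systems of the second kind cannot turn the shared curves, and area preservation forces it to act like a single layer. On these scales the network is therefore described by a few tables in one variable, and a random Hamiltonian avoids all such descriptions. The final counting step is in the tradition of the work on superpositions surveyed in [17]. The use of a target that is difficult on many nested scales resembles [4].

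Section 2 fixes the notation and proves two elementary lemmas. Section 3 contains the structure theorem. In Section 4 we derive the lower bound and discuss its consequences and limitations. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Notation

For a point $z\in\mathbb R^2$, $|z|$ is the maximum norm. For a planar set or an interval, $|\cdot|$ is its area or length. Squares are closed, parallel to the axes and of positive area. The letters $C,c$ denote positive constants that do not depend on the parameters $n$ and $L$ introduced below.

**Definition 1 (Layers and depth).** A *layer* is an area-preserving homeomorphism $u$ of $\mathbb R^2$ for which there are nonzero linear forms $\lambda,\mu$ such that $u$ maps each level line of $\lambda$ onto a level line of $\mu$. Let $\mathcal N_N$ be the set of compositions of $N$ layers. For a square $W$ and $f:W\to\mathbb R^2$, put
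$$D(f,W,\varepsilon)=\inf\Big\{N:\ \sup_W|f-g|\le\varepsilon\text{ for some }g\in\mathcal N_N\Big\}.$$

The following maps are layers, where $v$ is any continuous function:

- the shears $(p,q)\mapsto(p+v(q),q)$ and their linear conjugates;
- all area-preserving affine maps, including the identity;
- the Hénon-like maps $(p,q)\mapsto(q+c,-p+v(q))$;
- the fiber-preserving maps $(p,q)\mapsto\big((p+v(q))/\vartheta'(q),\vartheta(q)\big)$ considered in [8], when $\vartheta$ is a diffeomorphism of $\mathbb R$.

In particular, for a fixed step size and initial time, every module of the time-adaptive SympNets in [10] is a layer.

### 2.2 Chains of charts

**Definition 2 (Charts and chains).** A *chart* is an area-preserving homeomorphism $\Phi=(X,Y)$ of $\mathbb R^2$, of either orientation. A *$\Phi$-rectangle* is the preimage of a product of two compact intervals. A *chain* of length $n$ is a sequence of charts $\Phi_i=(X_i,Y_i)$, $0\le i\le n$, such that $\Phi_0=\mathrm{id}$ and $Y_i$ has the same level sets as $X_{i+1}$. The *hull* of a square $S$ in the $i$-th chart is
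$$Q_i(S)=\Phi_i^{-1}\big(X_i(S)\times Y_i(S)\big),$$
the smallest $\Phi_i$-rectangle containing $S$.

**Lemma 1.** *If $g\in\mathcal N_N$ and $n\ge N+4$, there is a chain of length $n$ with $\Phi_n=g$.*

*Proof.* Let $g_k$ be the composition of the first $k$ layers, and let $\lambda_k,\mu_k$ be the forms of the $k$-th layer. The functions $\lambda_k\circ g_{k-1}$ and $\mu_k\circ g_k$ have the same level sets. Consider the partitions of the plane into the level sets of
$$p,\quad q,\quad \mu_1\circ g_1,\ \dots,\ \mu_N\circ g_N,\quad p\circ g,\quad q\circ g .$$
Two neighboring partitions come from two linear forms composed with the same $g_k$. If the forms are proportional, the partitions coincide and we omit this pair. Otherwise the pair gives a chart after one form is rescaled. This produces a chain from $\mathrm{id}$ to $g$ of length at most $N+2$.

A chain ending in $(X,Y)$ can be prolonged by $(Y,X),(X,Y)$ or by $(Y,X+Y),(X+Y,X),(X,Y)$. So every length $n\ge N+4$ occurs. ∎

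We use the standard fact that an arc joining the left and right sides of a rectangle meets every arc joining the bottom and top sides, if both arcs lie in the rectangle. We also need the following well-known consequence of the Hex theorem.

**Lemma 2.** *Let $R$ be a $\Phi$-rectangle and let $Z$ be a component of another chart. Then $Z$ is constant on some arc in $R$ whose endpoints lie on opposite sides of $R$.*

*Proof.* Triangulate $R$ as a Hex board, so finely that $Z$ varies by less than $\delta$ on each triangle. Color the vertices by the parity of $\lfloor Z/\delta\rfloor$. The Hex theorem [7] gives a monochromatic edge path between two opposite sides. The integer $\lfloor Z/\delta\rfloor$ is constant on its vertices.

As $\delta\to0$, a subsequence of these paths converges in the Hausdorff metric. The limit is compact and connected, meets two opposite sides, and lies in a level set of $Z$. The second chart maps it onto a segment, so it contains the required arc. ∎

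## 3 A local structure theorem for compositions of shears

For a large integer $n$, put
$$m=n^4,\qquad L_0=2^{n^2},\qquad \varepsilon_n=L_0^{-1-m^{n+1}}.$$
Note that $m^{n+1}=2^{O(n\log n)}$ is eventually smaller than any fixed positive power of $L_0$.

**Definition 3 (Windows).** The *windows of order $n$* are the pair $(L_0^{-1},L_0^{m^n})$ and all pairs obtained from it by at most $n$ replacements
$$(r,L)\longmapsto(rL^{1-k},L^{1/m}),\qquad 1\le k\le m. \tag{2}$$
For a window $\omega=(r,L)$ and $0\le k\le m$, the squares of *generation $k$* are the cells of the grid of mesh $rL^{-k}$. We write $S_k(z)$ for the one containing $z$, ignoring points on grid lines. We also put
$$\Lambda=L^{n^3},\qquad \rho=rL^{-1-n^3}.$$

There are at most $2m^n$ windows of order $n$, and each has $L\ge L_0$. All meshes are powers of $L_0$ between $\varepsilon_n$ and $L_0^{-1}$, so the grids are nested.

**Theorem 1 (Local structure).** *For every window $\omega$ of sufficiently large order there is a family $\mathcal M_\omega$ of at most $\exp(\Lambda^{401})$ pairs $(S,G)$, where $S$ is a square of side $\rho$ and $G:S\to\mathbb R^2$ is a Borel map, such that the following holds.*

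*Let $W$ be a square, and let $f:W\to\mathbb R^2$ be $K$-bi-Lipschitz with $|f|\le K$. If $n\ge n_0(W,K)$ and $D(f,W,\varepsilon_n)\le n-4$, then there are a window $\omega$ of order $n$ and a pair $(S,G)\in\mathcal M_\omega$ with $S\subseteq W$ and*
$$\big|\{z\in S:\ |f(z)-G(z)|\le\Lambda^{-399}\rho\}\big|\ \ge\ |S|/\Lambda. \tag{3}$$

The families $\mathcal M_\omega$ do not depend on $f$. We prepare the proof with four lemmas. Throughout, $n$ is large in terms of $W$ and $K$. By Lemma 1, we may fix a chain of length $n$ with $\sup_W|\Phi_n-f|\le\varepsilon_n$.

### 3.1 Choice of the window

**Lemma 3.** *There are a window of order $n$, a set $I\subseteq\{0,\dots,n\}$ containing $0$ and $n$, squares $S_1\subseteq S_0\subseteq W$ of generations $1$ and $0$, and a set $E\subseteq S_1$ with $|E|\ge L^{-1/4}|S_1|$, such that for all $z\in E$*
$$Q_i(S_k(z))\subseteq S_{k-1}(z)\qquad\text{for } i\in I,\ 1\le k\le m, \tag{4}$$
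$$Q_i(S_m(z))\not\subseteq S_0\qquad\text{for } i\notin I. \tag{5}$$

*Proof.* Let $E_0$ consist of the points of $W$ that have distance more than $L_0^{-1}$ from $\partial W$ and, for each $1\le j\le m^{n+1}$, distance at least $nL_0^{-j-1}$ from the grid lines of mesh $L_0^{-j}$. Each grid excludes area at most $Cn|W|/L_0$. Hence $|E_0|\ge|W|/2$.

We first show that (4) holds for $i=0$ and $i=n$, at every $z\in E_0$ and in every window. For $i=0$ this is trivial. Let $t\ge\varepsilon_n$ be the side of $S_k(z)$. On $Q_n(S_k(z))$ we have $|\Phi_n-f(z)|\le(K+1)t$. If this connected set were not contained in $S_{k-1}(z)$, it would contain a point $z'\in\partial S_{k-1}(z)\subseteq W$. Then $|f(z')-f(z)|\le(K+2)t$, and so $|z'-z|\le K(K+2)t<nt$. This contradicts $z\in E_0$.

Now fix $z\in E_0$, and start with the initial window and $I=\{0,\dots,n\}$. If (4) fails for some $i\in I$ and some $k$, delete $i$ from $I$ and apply (2) with this $k$. The new squares $S_0(z)$ and $S_m(z)$ are the old squares $S_{k-1}(z)$ and $S_k(z)$. Thus (5) now holds for $i$. It persists for the indices deleted earlier, because $S_m(z)$ has not shrunk and $S_0(z)$ has not grown. The procedure stops after at most $n-1$ steps.

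There are at most $2^{n+1}m^n$ possible outcomes, each consisting of a window and a set $I$. One of them occurs on a set of area at least $L_0^{-1/4}|W|$. This set has density at least $L_0^{-1/4}\ge L^{-1/4}$ in some square of generation $1$. ∎

For $z\in E$ and $i\in I$, write
$$\xi_i(k)=|X_i(S_k(z))|,\qquad \eta_i(k)=|Y_i(S_k(z))|.$$
These numbers are non-increasing in $k$, and they depend on $z$ only through $S_k(z)$. By (4), for $1\le k\le m$,
$$|S_k(z)|\le\xi_i(k)\eta_i(k)\le L^2|S_k(z)|. \tag{6}$$
Consequently, for $1\le k<m$,
$$\xi_i(k)\le L^4\xi_i(k+1),\qquad \eta_i(k)\le L^4\eta_i(k+1). \tag{7}$$

Put $A=L^3$. We shall repeatedly shrink $E$ in the following way, which we call *trimming*. For one $k\ge1$ and one $i\in I$, we remove a set of area at most $C|Q_i(S)|/A$ from each square $S=S_k(z)$, $z\in E$. By (6), this costs at most a fraction $C/L$ of each such square. We trim at most $n^C$ times, and $n^C/L$ is much smaller than $L^{-1/4}$. So less than half of $E$ is lost. Null sets, such as the grid lines introduced below, are removed without comment.

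The first trimmings remove the points close to the boundary of a hull. Afterwards, for all $z\in E$, $i\in I$, $1\le k\le m$ and $w\in\mathbb R^2$,
$$|X_i(w)-X_i(z)|\le\frac{\xi_i(k)}A,\quad |Y_i(w)-Y_i(z)|\le\frac{\eta_i(k)}A\quad\Longrightarrow\quad w\in Q_i(S_k(z))\subseteq S_{k-1}(z). \tag{8}$$

### 3.2 Barriers

Let $a<b$ be consecutive elements of $I$. Directions, widths and heights now refer to the chart $\Phi_a$. Divide $Q_a(S_1)$ into $A^n$ vertical *columns* of equal width. For
$$\theta\in\Theta:=\{L^{-j}\eta_a(1):0\le j\le4m\},$$
divide each column into *$\theta$-boxes* of height $\theta$. A *barrier* of a box is an arc in the box, with endpoints on its left and right sides, on which $X_b$ is constant.

The level curves of $X_{a+1}$ are horizontal. The next lemma shows that the charts strictly between $a$ and $b$ hardly change this direction.

**Lemma 4.** *After trimming, the following holds for $z\in E$ and $\theta\in\Theta$. If $\xi_a(m)\le A^{-n}\xi_a(1)$ and $\eta_a(m)\le A^{-n}\theta$, then the $\theta$-box containing $z$ has a barrier.*

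*Proof.* For $0\le j\le n$, divide $Q_a(S_1)$ into *$j$-tiles* of width $A^{-j}\xi_a(1)$ and height $A^{j-n}\theta$. Put $Z_j=X_{\min(a+1+j,\,b)}$. Call a $j$-tile *crossed* if it contains an arc from its left side to its right side on which $Z_j$ is constant. All $0$-tiles are crossed, and the $n$-tiles are the $\theta$-boxes. We show by induction that the $j$-tile of $z$ is crossed.

If $a+1+j\ge b$, then $Z_{j+1}=Z_j$, and the step from $j$ to $j+1$ follows by taking a subarc. Otherwise $i=a+1+j$ is not in $I$. In this case $Z_j=X_i$, and $Z_{j+1}$ has the same level sets as $Y_i$.

Consider the cells $P$ of the grid of width $A^{-j}\xi_a(1)$ and height $A^{j+1-n}\theta$. Each is a union of $A$ $j$-tiles lying above one another, and also of $A$ $(j+1)$-tiles lying side by side. In each cell, remove the two highest and the two lowest crossed $j$-tiles. Also remove the two leftmost and the two rightmost uncrossed $(j+1)$-tiles. If there are fewer than four tiles of either kind, remove all of that kind. This is a trimming.

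Suppose that a remaining point $z\in E\cap P$ satisfies the hypotheses of the lemma and lies in a crossed $j$-tile and an uncrossed $(j+1)$-tile. Then there are crossed $j$-tiles above and below $z$ that are not adjacent to its own. They contain left-to-right arcs $\gamma_\pm$ on which $X_i$ is constant. Likewise, there are non-adjacent uncrossed $(j+1)$-tiles to the left and right of $z$. By Lemma 2, they contain bottom-to-top arcs $\tau_\pm$ on which $Y_i$ is constant. By the hypotheses, $S_m(z)$ lies strictly inside the frame formed by these four tiles.

Each $\gamma_\pm$ meets each $\tau_\pm$, and the four intersection points are distinct. Since $\Phi_i$ maps the four arcs to segments parallel to the axes, these points are the corners of a $\Phi_i$-rectangle $R$ whose sides lie in the arcs. The Jordan curve $\partial R$ lies in $P$ and runs once around the frame. Hence
$$S_m(z)\subseteq R\subseteq P\subseteq Q_a(S_1)\subseteq S_0 .$$
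This gives $Q_i(S_m(z))\subseteq S_0$, contradicting (5). ∎

Estimate (6) controls only the product of the two sides of a hull. The barriers let us control each side separately. Put $k_i=1+in^2$.

**Lemma 5.** *After trimming, the following holds for every $z\in E$.*

*(i) For $i\in I$ and $k_i\le k\le k'\le m-k_i$, both $\xi_i(k')/\xi_i(k)$ and $\eta_i(k')/\eta_i(k)$ lie between $L^{k-k'-13i}$ and $L^{k-k'+13i}$.*

*(ii) Let $a<b$ be consecutive in $I$ and let $k_b\le k\le m$. Then $S_{k-1}(z)$ lies strictly between the two vertical sides of the column of $z$. If a barrier in this column meets an arc $\{X_b=\mathrm{const}\}\cap Q_b(S_k(z))$, then it contains that arc.*

*Proof.* Statement (i) is trivial for $i=0$. Assume it for $a$, and let $b$ be the next element of $I$. Since $k_b-k_a\ge n^2$, we have for large $n$
$$\frac{\xi_a(k_b-1)}{\xi_a(1)},\quad \frac{\eta_a(k_b-1)}{\eta_a(1)},\quad \frac{\eta_a(m)}{\eta_a(m-k_b)}\quad\le\ A^{-n-3}. \tag{9}$$
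In particular, Lemma 4 applies to every $\theta\in\Theta$ with $\theta\ge L^{-4}\eta_a(m-k_b)$.

Trim a fraction $1/A$ of each column along each of its vertical sides. By (9), this gives the first claim of (ii). The endpoints of a barrier then lie outside $Q_b(S_k(z))\subseteq S_{k-1}(z)$. In the chart $\Phi_b$, the barrier and the arc in (ii) are intersecting segments of one line, and the arc contains neither endpoint of the barrier. This proves (ii).

Now let $k_b\le k\le k'\le m-k_b$. We bound $\xi_b(k')/\xi_b(k)$ from both sides.

*Upper bound.* For every $\theta$ with $\theta,A\theta\in\Theta$, consider in each $A\theta$-box those $\theta$-boxes that have a barrier. Trim the two highest and the two lowest of them.

For a remaining $z$, choose $\theta\in\Theta$ with $\eta_a(k')\le\theta\le L\eta_a(k')$. By (9), $A\theta\in\Theta$. By Lemma 4 and the trimming, the $A\theta$-box $P$ of $z$ contains two $\theta$-boxes with barriers, one strictly above and one strictly below $S_{k'}(z)$.

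The rectangle
$$R=\Phi_b^{-1}\big(X_b(S_{k'}(z))\times Y_b(S_k(z))\big)$$
is a union of arcs as in (ii), each of which meets $S_{k'}(z)$. None of these arcs is contained in one of the two barriers, so none meets them. They also stay within the column. Therefore $R\subseteq P\cap S_{k-1}(z)$. Comparing areas and using (7), we obtain
$$\xi_b(k')\eta_b(k)\le\xi_a(k-1)A\theta\le L^8\xi_a(k)\eta_a(k').$$
By (6), $\xi_a(k)\eta_a(k)\le L^2\xi_b(k)\eta_b(k)$. Hence
$$\frac{\xi_b(k')}{\xi_b(k)}\le L^{10}\,\frac{\eta_a(k')}{\eta_a(k)}. \tag{10}$$

*Lower bound.* Fix one barrier in each box that has one. Let $S=S_k(z)$ with $z\in E$, and let $\theta\in\Theta$ with $\theta\le\eta_a(k)$. The square $S$ lies in one column, so it meets at most $3\eta_a(k)/\theta$ of the $\theta$-boxes. Remove the points of $S$ at which $X_b$ is within $\xi_b(k)\theta/(A\eta_a(k))$ of its value on the barrier of one of these boxes. The removed area is at most $6|Q_b(S)|/A$, so this is a trimming. We perform it for all $k$ in the stated range and all such $\theta$.

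For a remaining $z$, choose $\theta\in\Theta$ with $L^{-4}\eta_a(k')\le\theta\le\eta_a(k')/A$. The barrier of its $\theta$-box contains a point $w$ with $X_a(w)=X_a(z)$. By (8), $w\in S_{k'-1}(z)$. Thus
$$L^4\xi_b(k')\ge\xi_b(k'-1)\ge|X_b(w)-X_b(z)|\ge\frac{\xi_b(k)\theta}{A\eta_a(k)},$$
which gives
$$\frac{\xi_b(k')}{\xi_b(k)}\ge L^{-11}\,\frac{\eta_a(k')}{\eta_a(k)}. \tag{11}$$

Finally, by (6), the product of $\xi_b(k')/\xi_b(k)$ and $\eta_b(k')/\eta_b(k)$ is within a factor $L^2$ of $L^{2(k-k')}$. Together with (10) and (11), this proves (i) for $b$. ∎

### 3.3 Description by tables

Choose a square $S$ of generation $k_n$ in which $E$ has density at least $L^{-1/4}/2$, and replace $E$ by $E\cap S$. The side of $S$ is $\rho$. All further trimmings take place in this generation.

For $i\in I$, rescale and translate the two components of $\Phi_i$ to obtain a map $\psi_i=(x_i,y_i)$ that takes $Q_i(S)$ onto $[0,1]^2$. Put
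$$M=L^{27n},\qquad \delta_0=\Lambda^{-400}.$$
For $z\in E$, $w\in\mathbb R^2$, $i,j\in I$ and $\delta_0\le\delta\le1/M$, we claim that
$$|\psi_i(w)-\psi_i(z)|\le\delta\quad\Longrightarrow\quad|\psi_j(w)-\psi_j(z)|\le M\delta. \tag{12}$$
Indeed, choose $k$ with $L^{13n+4}\delta\le L^{k_n-k}\le L^{13n+5}\delta$. Then $k_n\le k<m-k_n$. By Lemma 5(i) and (8) in generation $k+1$, we have $w\in S_k(z)$. By Lemma 5(i) again, $\psi_j(S_k(z))$ has diameter at most $L^{26n+5}\delta\le M\delta$.

Let $1/\delta$ be an integer. A *table of mesh $\delta$* is a map of the form
$$\mathsf T(x,y)=(c_j,\ \beta_jx+\beta_j')\qquad\text{for } j\delta\le y<(j+1)\delta,\quad 0\le j<1/\delta,$$
with all coefficients in $\delta_0\mathbb Z\cap[-2M,2M]$. For other values of $y$ we put $\mathsf T=0$. We call the strips $j\delta\le y<(j+1)\delta$ its *rows*.

**Lemma 6.** *Let $a<b$ be consecutive in $I$, and let $\delta\in[\delta_0,M^{-6}]$ be a power of $L$. After trimming, there is a table $\mathsf T$ of mesh $\delta$ with $|\psi_b-\mathsf T\circ\psi_a|\le2M^6\delta$ on $E$.*

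*Proof.* By Lemma 5(i), $\eta_a(m)\le L^{13n-m+2k_n}\eta_a(k_n)\le A^{-n-1}\delta_0^2\,\eta_a(k_n)$. So Lemma 4 gives, for each $z\in E$, a barrier $\gamma_z$ across the column containing $S$ on which $|y_a-y_a(z)|\le\delta_0^2$.

For each row, consider the set $E'$ of points of $E$ that $\psi_a$ maps into it. Remove $E'$ if $\psi_a(E')$ has height at most $\delta/A$ or width at most $1/A$. Taken over all rows, this is a trimming.

In a remaining row, choose $z_\pm\in E'$ with
$$d:=y_a(z_+)-y_a(z_-)>\delta/A.$$
Let $c_\pm$ be the value of $x_b$ on $\gamma_\pm:=\gamma_{z_\pm}$.

Let $z\in E'$. Each $\gamma_\pm$ contains a point $w_\pm$ with $x_a(w_\pm)=x_a(z)$, and then $|\psi_a(w_\pm)-\psi_a(z)|\le2\delta$. By (12), $|\psi_b(w_\pm)-\psi_b(z)|\le2M\delta$. In particular,
$$|x_b(z)-c_\pm|\le2M\delta. \tag{13}$$
Moreover, $w_\pm\in Q_b(S)$ by (8). Hence Lemma 5(ii) shows that $\gamma_\pm$ contains $\{x_b=c_\pm\}\cap Q_b(S)$.

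For $z,z'\in E'$, consider the rectangular loop with corners
$$(c_-,y_b(z)),\quad(c_-,y_b(z')),\quad(c_+,y_b(z')),\quad(c_+,y_b(z)).$$
Let $\Gamma$ be its image under $\psi_a\circ\psi_b^{-1}$. This homeomorphism of the plane multiplies areas by a constant. Therefore the integral of the winding number of $\Gamma$ equals $e\,(y_b(z')-y_b(z))$, where the real number $e$ does not depend on $z$ and $z'$.

Two sides of $\Gamma$ lie in $\psi_a(\gamma_\pm\cap Q_b(S))$. By (4) and (7), they are contained in horizontal strips of height $2\delta_0^2$ and length at most $L^4$. By (12) and (13), the other two sides lie within $2M^2\delta$ of $\psi_a(z)$ and $\psi_a(z')$, respectively.

Deform $\Gamma$ linearly, side by side, into the rectangular loop with abscissas $x_a(z),x_a(z')$ and ordinates $y_a(z_\pm)$. The deformation stays in a set of area at most $32M^4\delta^2+4L^4\delta_0^2$. Outside this set, the two loops have the same winding number. Both winding numbers are bounded by $1$ in absolute value. Hence
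$$\big|e\,(y_b(z')-y_b(z))-d\,(x_a(z')-x_a(z))\big|\le M^5\delta^2. \tag{14}$$

Some pair in $E'$ has $|x_a(z')-x_a(z)|>1/A$, while $|y_b(z')-y_b(z)|\le1$. So (14) gives $|e|\ge\delta/A^2-M^5\delta^2\ge\delta/M$.

Now fix $z'$ and divide (14) by $e$. On $E'$, the function $y_b$ differs by at most $M^6\delta$ from an affine function of $x_a$ whose slope $d/e$ has absolute value at most $M$. By (13), $x_b$ differs by at most $2M\delta$ from the constant $c_-$. Rounding the three coefficients gives this row of $\mathsf T$. ∎

*Proof of Theorem 1.* Write $I=\{i_0<\dots<i_s\}$ and put $\delta_l=M^{8l}\delta_0$. For $1\le l\le s$, apply Lemma 6 to $i_{l-1}<i_l$ with mesh $\delta_l$, obtaining a table $\mathsf T_l$. Also trim the points at which $y_{i_{l-1}}$ is within $\delta_l/A$ of $\delta_l\mathbb Z$. The final set satisfies $|E|\ge|S|/\Lambda$, and on it
$$|\mathsf T_l\circ\dots\circ\mathsf T_1\circ\psi_0-\psi_{i_l}|\le M^7\delta_l.$$
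This follows by induction on $l$. The input of $\mathsf T_l$ has error at most $M^7\delta_{l-1}=\delta_l/M$, so it lies in the correct row. The output therefore has error at most $2M^6\delta_l+2\delta_l$.

Define $\mathcal M_\omega$ to consist of all pairs $(S,G)$ in which $S\subseteq[-n,n]^2$ has generation $k_n$ and
$$G=z_0+\Delta\cdot(\mathsf T_s\circ\dots\circ\mathsf T_1\circ\psi_0).$$
Here $s\le n$, each $\mathsf T_l$ is a table of mesh $\delta_l$, and $\psi_0$ is the normalization of $S$ to the unit square. The vector $z_0$ and the diagonal matrix $\Delta$ have entries in $\delta_0\rho\,\mathbb Z\cap[-n,n]$. Since $\delta_0\rho\ge\varepsilon_n$, for large $n$ we have
$$\log\#\mathcal M_\omega\le Cn\,\delta_0^{-1}\log(M/\delta_0)+C\log(n/\varepsilon_n)\le\Lambda^{401}.$$

The chart $\Phi_n$ is obtained from $\psi_n$ by a diagonal matrix with entries at most $(K+2)\rho$ and a translation of size at most $K+1$. Rounding these gives a pair $(S,G)\in\mathcal M_\omega$ such that on $E$
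$$|f-G|\le\varepsilon_n+CnM^{8n+7}\delta_0\rho\le\Lambda\delta_0\rho.$$
The last inequality holds because $M^{8n+7}=L^{O(n^2)}$. This proves (3). ∎

## 4 Depth lower bounds for SympNets

**Theorem 2 (Depth must grow with the accuracy).** *Let $T,\kappa>0$, let $\Omega$ be a square, and let $F$ be an area-preserving $C^1$ diffeomorphism of $\mathbb R^2$, for instance the identity. There are $\alpha\in C^2([0,T])$ and $V\in C^2(\mathbb R\times[0,T])$, with all derivatives of orders $0,1,2$ bounded by $\kappa$, such that the flow map $\varphi$ of (1) from time $0$ to time $T$ satisfies*
$$D(F\circ\varphi,W,\varepsilon)\ \ge\ \frac{\log\log(1/\varepsilon)}{5\log\log\log(1/\varepsilon)}$$
*for every square $W\subseteq\Omega$ and all sufficiently small $\varepsilon$, depending on $W$.*

### 4.1 Random kicks

We construct one perturbation for each window. Fix a window of large order, and put
$$\nu=\Lambda^{32},\qquad J=\Lambda^{376},\qquad\sigma=\Lambda^{-412}.$$
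With independent standard normal variables $\zeta_{kj},\zeta'_{kj}$, define
$$w_k(q)=J^{-1/2}\sum_{j=J+1}^{2J}\big(\zeta_{kj}\cos2\pi jq+\zeta'_{kj}\sin2\pi jq\big),\qquad Z(p,q)=\sigma\sum_{k=1}^\nu w_k\Big(q+\frac{kp}J\Big).$$

We use the Gaussian concentration inequality [3, Theorem 5.6]. It states that if $\Xi$ is a function of a standard normal vector and is $\ell$-Lipschitz in the Euclidean norm, then $\mathbb P(\Xi\ge\mathbb E\Xi+t)\le\exp(-t^2/(2\ell^2))$ for $t>0$.

**Lemma 7.** *(i) With probability at least $1-1/\Lambda$,*
$$\sup|w_k|\le\Lambda\quad\text{and}\quad\sup|w_k'|\le\Lambda J\qquad\text{for all }k\le\nu. \tag{15}$$

*(ii) For every square $S'$ of side $2$ and every measurable $u:S'\to\mathbb R$,*
$$\mathbb P\Big(\big|\{y\in S':|Z(y)-u(y)|\le\Lambda^{-398}\}\big|\ge1/\Lambda\Big)\le\exp(-c\Lambda^{402}).$$

*Proof.* (i) Bernstein's inequality gives $\sup|w_k'|\le4\pi J\sup|w_k|$. Hence $\sup|w_k|$ is at most twice the maximum of $|w_k|$ over $16J$ equidistant points of a period. Each of these values is standard normal. The probability that one of the $16J\nu$ values exceeds $\Lambda/(8\pi)$ in absolute value is at most $32J\nu\exp(-c\Lambda^2)\le1/\Lambda$.

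(ii) Put
$$\Xi=\int_{S'}\max\big(0,\ 2-\Lambda^{398}|Z(y)-u(y)|\big)\,dy.$$
The event in question implies $\Xi\ge1/\Lambda$. Each $Z(y)$ is normal with standard deviation $\sigma\sqrt\nu=\Lambda^{-396}$. Therefore $\mathbb E\Xi\le16\Lambda^{-2}\le1/(2\Lambda)$.

The function $Z$ is the real part of an exponential sum with frequencies $(jk/J,j)$. These have mutual distances at least $1$. Choose a nonnegative integrable function that is at least $1$ on $S'$ and whose Fourier transform is supported in $(-1,1)^2$, for example a suitable product of Fejér kernels. The exponentials are orthogonal for this weight. Hence
$$\|Z\|_{L^2(S')}\le C\sigma J^{-1/2}\|(\zeta,\zeta')\|_2.$$
Since $Z$ is linear in $(\zeta,\zeta')$, the function $\Xi$ is Lipschitz with constant $C\Lambda^{398}\sigma J^{-1/2}=C\Lambda^{-202}$. Concentration with $t=1/(2\Lambda)$ gives the claim. ∎

### 4.2 Proof of Theorem 2

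Decrease $\kappa$ so that $\kappa T\le1/2$. Constants may now depend on $F$ and $\Omega$. We use all windows of all orders $n\ge n_1$, with independent random variables for each. Windows of different orders are regarded as different. The sum
$$\sum_\omega\frac1\Lambda\le\sum_{n\ge n_1}2n^{4n}\,2^{-n^5}$$
tends to zero as $n_1\to\infty$. For large $n_1$, we can therefore assign disjoint subintervals of $[0,T]$ of lengths $1/\Lambda$ to the windows.

**The Hamiltonian.** If (15) fails for a window, put $H=0$ on its interval. Otherwise divide the interval into $2\nu$ equal parts. In the interior of each part, take a smooth bump function $\chi$ with integral $1$ and $|\chi^{(j)}|\le C\Lambda^{33(j+1)}$ for $j\le2$. On the parts numbered $2k-1$ and $2k$, respectively, put
$$H=\frac{\chi(t)}{2J}\,p^2\qquad\text{and}\qquad H=-\chi(t)\,\rho^2\sigma\int_0^{q/\rho}w_k(s)\,ds.$$
Outside all intervals, put $H=0$.

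The function $w_k$ has period $1$ and mean zero, so its primitive is bounded by $\Lambda$. By (15), the contribution of the window satisfies
$$|\partial_q^2V|\le C\Lambda^{33}\sigma\Lambda J=C\Lambda^{-2}.$$
All its other contributions to derivatives of $\alpha$ and $V$ of order at most $2$ are bounded by $C\Lambda^{99}(J^{-1}+\sigma\Lambda)\le\Lambda^{-2}$. The sum over all windows therefore converges in $C^2$, and it obeys the bound $\kappa$ when $n_1$ is large.

By Grönwall's inequality, all flow maps and their inverses are $2$-Lipschitz. Trajectories starting in $\Omega$ stay in a square $\Omega'$ that does not depend on the random variables.

**The flow of one window.** Suppose that (15) holds for $\omega$, and let $\varphi_\omega$ be the flow map over its interval. In coordinates divided by $\rho$, it is given by the recursion
$$q_k=q_{k-1}+p_{k-1}/J,\qquad p_k=p_{k-1}+\sigma w_k(q_k),\qquad 1\le k\le\nu.$$
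Thus $|p_k-p_0|\le\nu\sigma\Lambda$ and $|q_k-q_0-kp_0/J|\le\nu^2\sigma\Lambda/J$. The bound on $w_k'$ now gives
$$|p_\nu-p_0-Z(p_0,q_0)|\le\nu^3\sigma^2\Lambda^2=\Lambda^{-726}. \tag{16}$$

**Excluding one pair.** Write
$$f=F\circ\varphi=F\circ\varphi^+\circ\varphi_\omega\circ\varphi^-,$$
where $\varphi^-$ and $\varphi^+$ are the flows before and after the interval of $\omega$. Condition on the random variables of all other windows. This fixes $\varphi^\pm$.

Let $(S,G)\in\mathcal M_\omega$ with $S\subseteq\Omega$. For $z\in S$, the point $y=\varphi^-(z)/\rho$ lies in a fixed square $S'$ of side $2$. The map $F$ is bi-Lipschitz on bounded sets, so
$$B_z=\{w\in\Omega':\ |F(\varphi^+(w))-G(z)|\le\Lambda^{-399}\rho\}$$
has diameter at most $C\Lambda^{-399}\rho$. If $B_z$ is nonempty, let $u(y)$ be the smallest first coordinate of a point of $\rho^{-1}B_z-y$. At all other points of $S'$, put $u=0$. The function $u$ is measurable and does not depend on the random variables of $\omega$.

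If $|f(z)-G(z)|\le\Lambda^{-399}\rho$, then $\varphi_\omega(\rho y)\in B_z$. Together with (16), this gives $|Z(y)-u(y)|\le\Lambda^{-398}$. Since $\varphi^-$ preserves area, Lemma 7(ii) shows that (3) and (15) hold together with probability at most $\exp(-c\Lambda^{402})$.

**Excluding all pairs.** The probability that (3) holds for some window and some pair with $S\subseteq\Omega$ is at most
$$\sum_\omega\Big(\frac1\Lambda+\exp\big(\Lambda^{401}-c\Lambda^{402}\big)\Big).$$
This is less than $1$ for large $n_1$. Fix an outcome for which (3) never holds. For every square $W\subseteq\Omega$, Theorem 1 then gives
$$D(f,W,\varepsilon_n)>n-4\qquad\text{for all large }n. \tag{17}$$

Given a small $\varepsilon$, choose $n$ with $\varepsilon_{n+1}<\varepsilon\le\varepsilon_n$. Since $\log\log(1/\varepsilon_n)=(4+o(1))\,n\log n$, we have
$$n=\Big(\frac14+o(1)\Big)\frac{\log\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)}.$$
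The theorem follows from (17). ∎

### 4.3 Consequences

The Hamiltonian of Theorem 2 is separable and of class $C^2$. It therefore belongs to the class covered by the non-autonomous approximation theorems in [10, Section 4.3]. Taking $F=\mathrm{id}$ gives the following complement to them.

**Corollary 1 (Time-adaptive SympNets).** *For every $T>0$ and every square $W$, there is a separable $C^2$ Hamiltonian whose flow is not a uniform limit on $W$ of NATG- or NATLA-SympNets with a bounded number of layers. This holds for arbitrary widths and continuous activation functions, and already at the single step size $T$ and initial time $0$. The same statement holds for ordinary SympNets and for HénonNets.*

The construction also gives worst-case bounds for smooth systems.

**Corollary 2 (Smooth Hamiltonians).** *Let $T,\kappa>0$, and put $\ell(R)=\log\log R/(5\log\log\log R)$. For all sufficiently large $R$ the following hold.*

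*(i) There is a $C^\infty$ Hamiltonian (1), with the bounds of Theorem 2, whose flow satisfies $D(\varphi,[0,1]^2,1/R)\ge\ell(R)$.*

*(ii) There is a $C^\infty$ Hamiltonian (1), with $|\alpha|\le\kappa$ and $|\partial_q^jV|\le\kappa$ for all $j\ge2$, whose flow satisfies $D(\varphi,[0,R]^2,1)\ge\ell(R)$.*

*Proof.* Choose the largest $n$ with $1/\varepsilon_n\le R$. Repeat the proof of Theorem 2 with $F=\mathrm{id}$ and $\Omega=[0,1]^2$, using only the finitely many windows of order $n$. The Hamiltonian is then smooth. The constant $K$ in Theorem 1 does not depend on $n$, so $D(\varphi,[0,1]^2,\varepsilon_n)>n-4$. This proves (i).

For each $t$, the function $V(\cdot,t)$ is a trigonometric polynomial with angular frequencies at most $4\pi J/\rho\le1/\varepsilon_n$. Replace $V$ by $\varepsilon_n^{-2}V(\varepsilon_nq,t)$. The bound on $\partial_q^2V$ is unchanged, and the frequencies are now at most $1$. Bernstein's inequality bounds all higher $q$-derivatives by $\kappa$. The new flow is $z\mapsto\varphi(\varepsilon_nz)/\varepsilon_n$. Conjugation by a dilation maps layers to layers, which proves (ii). ∎

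**Corollary 3 (Generic maps).** *Give the group of area-preserving $C^1$ diffeomorphisms of $\mathbb R^2$ the topology of $C^1$ convergence of the maps and their inverses on compact sets. For a residual set of maps $f$, and for every square $W$, we have $D(f,W,\varepsilon)\to\infty$ as $\varepsilon\to0$.*

*Proof.* The group is completely metrizable. For fixed $N$ and $W$, the maps that are uniform limits on $W$ of elements of $\mathcal N_N$ form a closed set. This set has empty interior: the maps $F\circ\varphi$ of Theorem 2 lie outside it, and they converge to $F$ as $\kappa\to0$. Now take the union over all $N$ and all squares with rational corners. ∎

For such maps, the number of Hénon-like factors in Turaev's theorem must tend to infinity, even if only uniform approximation on a small square is required.

### 4.4 Limitations

Area preservation and continuity of the layers are both needed. For $\kappa T\le1/2$, the flow $\varphi=(P,Q)$ satisfies $\partial_pP\ge2-e^{1/2}>0$. It therefore factors exactly as $(p,q)\mapsto(P,q)\mapsto(P,Q)$. These two diffeomorphisms map parallel lines to parallel lines, but they need not preserve area. Without continuity, 209 shears suffice by [1].

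The theorem concerns one degree of freedom, because barriers use the fact that curves separate the plane. It does not decide whether a fixed $C^\infty$ flow, or a fixed autonomous flow, can require unbounded depth on a bounded set. We also do not claim that the rate is sharp. The time-splitting argument used in [10] gives the much larger upper bound $O(1/\varepsilon)$. Finally, the scales in the construction are far below floating-point precision, so the result gives no numerical estimate at practical tolerances.

## 5 Conclusion and Outlook

In the plane, no fixed number of shear layers is universal on any $C^1$ neighborhood of the identity, however wide the layers are. A single short-time flow of a separable $C^2$ Hamiltonian already forces the depth to grow with the accuracy. The growing number of layers in the approximation theorems for SympNets and HénonNets is therefore necessary.

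Three problems remain open: the exact order of growth for $C^2$ Hamiltonians, the case of a fixed smooth Hamiltonian, and the case of several degrees of freedom. For the last one, Lemma 4 would need a symplectic replacement that handles charts which are strongly distorted in some conjugate pairs and only moderately in others.

## References

[1] M. Abért and T. Keleti. Shuffle the plane. *Proc. Amer. Math. Soc.* 130 (2002), 549–553.

[2] P. Berger and D. Turaev. Generators of groups of Hamiltonian maps. *Israel J. Math.* 267 (2025), 237–252.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[4] D. Burago and B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.* 8 (1998), 273–282.

[5] J. W. Burby, Q. Tang and R. Maulik. Fast neural Poincaré maps for toroidal magnetic fields. *Plasma Phys. Control. Fusion* 63 (2021), 024001.

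[6] H. G. Eggleston. A property of plane homeomorphisms. *Fund. Math.* 42 (1955), 61–74.

[7] D. Gale. The game of Hex and the Brouwer fixed-point theorem. *Amer. Math. Monthly* 86 (1979), 818–827.

[8] A. Q. He. Integrable building blocks for symplectic neural networks: learned-type layers, fiber-preserving layers, and what a single layer can do. arXiv:2610.25023, 2026.

[9] P. Horn, V. Saz Ulibarrena, B. Koren and S. Portegies Zwart. A generalized framework of neural networks for Hamiltonian systems. *J. Comput. Phys.* 521 (2025).

[10] K. Janik and P. Benner. Time-adaptive SympNets for separable Hamiltonian systems. arXiv:2509.16026, 2025.

[11] P. Jin, Z. Lin and B. Xiao. Optimal unit triangular factorization of symplectic matrices. *Linear Algebra Appl.* 650 (2022), 236–247.

[12] P. Jin, Z. Zhang, A. Zhu, Y. Tang and G. E. Karniadakis. SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. *Neural Networks* 132 (2020), 166–179.

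[13] F. Koehler, V. Mehta and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. arXiv:2010.01155, 2020.

[14] A. N. Kolmogorov. On the representation of continuous functions of several variables by superpositions of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114 (1957), 953–956.

[15] B. K. Tapley. Symplectic neural networks based on dynamical systems. arXiv:2408.09821, 2024.

[16] D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity* 16 (2003), 123–135.

[17] A. G. Vitushkin and G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys* 22 (1967), 77–125.
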